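\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{flushleft}
{\Large\bf How slowly may the trajectory noise mix? Minimax bounds for bearings-only tracking under marginal and joint isotropy.}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT. We study bearings-only tracking for observable linear trajectory models, with Gaussian observation noise and bounded, stationary, strongly mixing trajectory noise. When the marginal law of this noise is isotropic, we find the minimax rate for every mixing rate. Least squares attains it, and it is $n^{-1/2}$ exactly when the mixing rate is summable. When the whole sequence is isotropic, least squares is no faster, but a recursive robust estimator is. If the lines of sight are fixed on the time windows used, and the mixing rate is $(\log k)^{-\gamma}$, the rate $n^{-1/2}$ is attainable if and only if $\gamma>1$. For turning lines of sight the lower bound still holds, and we attain $n^{-1/2}$ at mixing rate $k^{-\gamma}$ for $\gamma>(5-\sqrt{17})/4\approx0.22$.}

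\section{Introduction}

Gassiat and Landelle \cite{GL} proposed a model for bearings-only tracking (BOT) in which the target deviates at random from a parametric path. Identifying the plane with $\mathbb C$, it reads
\begin{equation}\label{model}
Y_k=\Psi\big(S_\theta(t_k)+\e_k,\,t_k\big)+V_k,\qquad \Psi(x,t)=\arg\big(x-O(t)\big),\qquad t_k=k/n,
\end{equation}
for $1\le k\le n$. The path $O$ of the observer is known, and the law of the trajectory noise $(\e_k)$ is not. We take the $V_k$ i.i.d.\ ${\cal N}(0,\sigma^2)$ with known $\sigma>0$, independent of $(\e_k)$.

A stated goal of \cite{GL} is to assume as little as possible about $(\e_k)$. The least squares estimator (LSE) is shown there to converge at rate $n^{-1/2}$ for i.i.d.\ isotropic noise. To prepare an extension to dependent noise, a central limit theorem is then proved under a condition (Assumption 12 of \cite{GL}) which, for bounded functions such as bearings, says that the strong mixing coefficients
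$$
\alpha_k=2\sup\big\{|\PP(F\cap F')-\PP(F)\PP(F')|:\ l\in\mathbb Z,\ F\in\sigma(\e_i,i\le l),\ F'\in\sigma(\e_i,i\ge l+k)\big\}
$$
are summable. We ask how far this condition can be weakened if any estimator is allowed.

For a dependent sequence, isotropy has two meanings. Fix $r>0$ and a nonincreasing sequence $a=(a_k)_{k\ge0}$ with $a_0=1/2$ and $a_k\to0$.
\begin{itemize}
\item $\cM(a)$ is the set of laws of stationary sequences with $|\e_k|\le r$ and $\alpha_k\le a_k$ for $k\ge1$, such that $\e_0$ is isotropic.
\item $\cJ(a)\subset\cM(a)$ consists of the \emph{jointly} isotropic laws: $(Q\e_k)_k$ is distributed as $(\e_k)_k$ for every rotation or reflection $Q$ fixing the origin.
\end{itemize}
In the second definition the same $Q$ acts at all times, so no martingale property is implied. An autoregression with real coefficients and i.i.d.\ isotropic innovations is jointly isotropic. For a class $\cal C$ of noise laws, we measure the minimax rate by
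$$
\cR_n({\cal C})=\inf\Big\{\delta:\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ {\cal C}}\ \PP(\|\hat\theta-\theta\|>\delta)\le\tfrac14\Big\}.
$$
For observable linear models (Assumptions \ref{a:lin} and \ref{a:obs}) we obtain the following orders of magnitude. ``Fixed sight'' refers to Assumption \ref{a:fix}, which covers a target at rest seen from two halts of the observer.
\begin{center}\small
\begin{tabular}{l|c|c|c}
order of $a_k$ & $\cM(a)$ & $\cJ(a)$, fixed sight & $\cJ(a)$, any motion\\ \hline
$k^{-\gamma}$, $0<\gamma<1$ & $n^{-\gamma/(1+\gamma)}$ & $n^{-1/2}$ & $n^{-1/2}$ if $\gamma\ge0.22$\\
$(\log k)^{-\gamma}$, $\gamma>1$ & $(\log n)^{-\gamma}$ & $n^{-1/2}$ & at most $n^{-1/3+o(1)}$\\
$(\log k)^{-\gamma}$, $0<\gamma<1$ & $(\log n)^{-\gamma}$ & $n^{-1/2}\exp\{(\log n)^{1-\gamma+o(1)}\}$ & at most $n^{-1/3+o(1)}$
\end{tabular}
\end{center}
Thus on $\cM(a)$ no estimator keeps the rate $n^{-1/2}$ without summability. On $\cJ(a)$ the worst-case rate of the LSE is still the one listed under $\cM(a)$, so it can be logarithmic while the minimax rate is parametric. For turning lines of sight we do not determine the exact threshold on $\cJ(a)$.

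The mixing condition of \cite{GL} comes from Doukhan, Massart and Rio \cite{DMR}, who showed that it is essentially optimal for the central limit theorem; see also \cite{Rio}. Their counterexamples stay constant over long stretches, and we borrow this feature. They concern partial sums, however, and do not bound the risk of other estimators. Logarithmic conditions are classical for the stronger notion of $\rho$-mixing \cite{Ib75} and for Gaussian sequences \cite{IR}. Under strong mixing, Lovas and Tukora \cite{LT} recently gave deviation bounds for the median of means. For independent data, symmetry is known to be a substitute for moment conditions, see for instance \cite{NST}. Our estimator combines Huber's clipping \cite{Huber} with a recursion like that of the remedian \cite{RB}. We know of no earlier result, even for a location parameter, in which joint symmetry yields the rate $n^{-1/2}$ under logarithmic strong mixing.

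Section \ref{s:ls} treats least squares and the class $\cM(a)$. Section \ref{s:sym} constructs the new estimator for a general regression with symmetric errors and applies it to BOT. Section \ref{s:low} gives the lower bound on $\cJ(a)$, and Section \ref{s:further} discusses what remains open.

Positive constants $c,C$ may depend on the model and on $a$. They never depend on $n$, on the true parameter $\theta$ or on the noise law, and $O_\PP$ is uniform in the same sense. All bounds are for $n$ large enough. We often use Ibragimov's inequality \cite{Ib62}: bounded functions $U$ of the past and $U'$ of the future, $k$ steps apart, satisfy
\begin{equation}\label{cov}
|\mathrm{Cov}(U,U')|\le2\alpha_k\|U\|_\infty\|U'\|_\infty .
\end{equation}
Lower bounds rest on Le Cam's two-point argument. If two admissible laws of the data are at total variation distance less than $1/2$, and their parameters are $\delta$ apart, then $\cR_n\ge\delta/2$.

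\section{Least squares and marginal isotropy}\label{s:ls}

Put $z_\theta=S_\theta-O$ and $\beta_\theta=\arg z_\theta$. We work with the linear trajectory models of \cite{GL}.

\begin{assumption}\label{a:lin}
$S_\theta(t)=\sum_{i=1}^m\theta_iu_i(t)$, where the $u_i$ are real Lipschitz functions and $u_1=1$. The set $\Theta\subset\mathbb C^m$ is compact and convex with nonempty interior, $O$ is Lipschitz, and $\min_{\theta,t}\Re z_\theta(t)>r$.
\end{assumption}

\begin{assumption}\label{a:obs}
There are $c_0>0$ and finitely many intervals $I\subset[0,1]$ of positive length, called windows, such that for all $\theta,\theta'\in\Theta$ the inequality $|\beta_\theta-\beta_{\theta'}|\ge c_0\|\theta-\theta'\|$ holds throughout at least one window.
\end{assumption}

Under Assumption \ref{a:lin}, Assumption \ref{a:obs} follows from the condition used in \cite{GL}, namely that $\int_0^1\nabla_\theta\beta_\theta\nabla_\theta\beta_\theta^T\,dt$ be nonsingular, imposed at each $\theta\in\Theta$. Indeed, this condition says that the functions $\Im(S_v\overline{z_\theta})$, with $\|v\|=1$ and $\theta\in\Theta$, are not identically zero. They form a compact subset of $C[0,1]$. So, for a fine enough partition, each of them exceeds a fixed $c$ in modulus throughout some cell. It remains to note that $|z_\theta z_{\theta'}|\sin(\beta_{\theta'}-\beta_\theta)=\Im(S_{\theta'-\theta}\overline{z_\theta})$.

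Model \eqref{model} is the regression
\begin{equation}\label{reg}
Y_k=\beta_\theta(t_k)+\eta_k,\qquad \eta_k=\xi_k+V_k,\qquad \xi_k=\arg\big(1+\e_k/z_\theta(t_k)\big).
\end{equation}
Reflecting $\e_k$ in the line of sight $\mathbb R z_\theta(t_k)$ changes the sign of $\xi_k$. Hence each $\eta_k$ is symmetric on $\cM(a)$. Conditioning on $(V_k)$ shows that the mixing coefficients of $(\eta_k)$ are at most $a_k$.

Let $\bar\theta_n$ minimize $\sum_k(Y_k-\beta_{\theta'}(t_k))^2$ over $\theta'\in\Theta$, and set
$$
A_q=\sum_{k=0}^{q-1}a_k,\qquad \rho_n=\inf_{q\ge1}\Big\{a_q+\sqrt{A_q/n}\Big\}.
$$

\begin{thm}\label{t:marg}
Under Assumptions \ref{a:lin} and \ref{a:obs}, $\E\|\bar\theta_n-\theta\|\le C\rho_n$ on $\cM(a)$, and
$$c\rho_n\le\cR_n(\cM(a))\le C\rho_n .$$
The lower bound holds even if the marginal density of the noise is known and the positions of the target are observed. In particular, $\cR_n(\cM(a))=O(n^{-1/2})$ if and only if $\sum_ka_k<\infty$.
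\end{thm}

The last assertion follows from the others, since $\min(\sqrt n\,a_q,\sqrt{A_q})\le\sqrt n\,\rho_n\le(\sum_ka_k)^{1/2}$ for every $q$.

\subsection{Upper bound}

We need a first moment inequality, which we prove by a standard conditioning argument.

\begin{lemma}\label{l:sum}
Let $X_1,\dots,X_N$ be centered, with $|X_i|\le h$ and $\E X_i^2\le v$. Suppose that their mixing coefficients are bounded by a nonincreasing sequence $(\alpha'_k)$. Then for all $q\ge1$,
$$
\E\Big|\sum_iX_i\Big|\le 2Nh\alpha'_q+4\Big[N\Big(v+h^2\sum_{2\le k<q}\alpha'_k\Big)\Big]^{1/2}.
$$
\end{lemma}

\begin{proof}
Let ${\cal F}_i=\sigma(X_1,\dots,X_i)$, trivial for $i\le0$. By \eqref{cov}, $\E|\E(X_i|{\cal F}_{i-k})|\le2h\alpha'_k$. So replacing each $X_i$ by $X_i'=X_i-\E(X_i|{\cal F}_{i-q})$ costs at most $2Nh\alpha_q'$. Now $\E X'_iX'_{i+k}$ vanishes for $k\ge q$, and is at most $v$ in modulus for $k=0,1$. For $2\le k<q$ its modulus is at most $2h\,\E|\E(X'_{i+k}|{\cal F}_i)|\le8h^2\alpha'_k$. Summing these bounds controls $\E(\sum_iX_i')^2$.
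\end{proof}

Let $\Delta=\beta_{\bar\theta_n}-\beta_\theta$. By Assumption \ref{a:obs} and the definition of $\bar\theta_n$,
$$
cn\|\bar\theta_n-\theta\|^2\le\sum_k\Delta(t_k)^2\le2\sum_k\eta_k\Delta(t_k).
$$
Since $\Delta=\int_0^1\Im(S_{\bar\theta_n-\theta}/z_{\theta+s(\bar\theta_n-\theta)})\,ds$, its supremum norm and Lipschitz constant are at most $C\|\bar\theta_n-\theta\|$. With $P_k=\eta_1+\dots+\eta_k$, summation by parts gives
$$
n\|\bar\theta_n-\theta\|\le C\Big(|P_n|+\frac1n\sum_{k<n}|P_k|\Big).
$$
Lemma \ref{l:sum} applied to $(\xi_k)$, together with $A_q\ge1/2$, yields $\E|P_k|\le Cn\rho_n$ for $k\le n$. This proves the upper bounds of Theorem \ref{t:marg}.

\subsection{Lower bound}\label{ss:low}

Let $q$ be the largest integer with $q^2\le nA_q$, and write $A=A_q$. By maximality,
$$a_q\le A_{q+1}/(q+1)<\sqrt{A_{q+1}/n}\le\sqrt{2A/n},$$
so $\rho_n\le3\sqrt{A/n}$. Also $q\to\infty$, and therefore $A/n\le q/n\le A_q/q\to0$.

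\emph{The noise.} Put $a'_k=a_k1_{k<q}$. Define a probability $\pi$ on $\{1,\dots,q\}$ by $L\pi_L=(a'_{L-1}-a'_L)/8$ for $L\ge2$, the remaining mass being at $1$. Then
$$
\sum_{L>k}L\pi_L=a'_k/8\quad(k\ge1),\qquad \sum_LL^2\pi_L\asymp A .
$$
Let $(L_i,x_i)_{i\in\mathbb Z}$ be i.i.d.\ pairs, with lengths $L_i\sim\pi$ and marks $x_i\in\mathbb C$. Site $i$ \emph{covers} the times $i,\dots,i+L_i-1$. Let $i(k)$ be the smallest site that covers $k$.

The sequence $(x_{i(k)})_k$ is stationary. From time $k\ge1$ on, it agrees with the sequence built from the sites $i\ge1$ alone, unless some site $i\le0$ covers $k$. This event has probability at most $\E(L_0-k)_+\le a_k/8$. Hence the mixing coefficients of $(x_{i(k)})_k$ are at most $a_k$.

Call a site \emph{free} if no earlier site covers it. This event has probability at least $1/2$ and is independent of the length of the site. A free site $i$ equals $i(k)$ for every $k$ that it covers. So $p_L=\PP(L_{i(0)}=L)$ satisfies
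$$
L\pi_L/2\le p_L\le L\pi_L,\qquad \bar L:=\sum_LLp_L\asymp A .
$$

\emph{The two hypotheses.} Fix an isotropic density $f$ supported in the disc of radius $r$, with $\sqrt f$ Lipschitz on $\mathbb C$. Let $\delta=c_1\sqrt{A/n}$ with $c_1$ small. For $\nu=0,1$ put
$$
f^\nu=f(\cdot-\nu\delta),\qquad f_\wedge=\min(f^0,f^1),\qquad d^\nu=f^\nu-f_\wedge,\qquad D=\int d^0=\int d^1\le C\delta .
$$
Let $w_L=L/\bar L$. As $q\le\sqrt{nA}$, we have $w_LD\le Cc_1\le1/2$ for $L\le q$. Under hypothesis $\nu$, give $x_i$, conditionally on $L_i=L$, the density
$$
f^\nu_L=w_Ld^\nu+\frac{1-w_LD}{1-D}\,f_\wedge .
$$
Since $\sum_Lp_Lw_L=1$, the density of $x_{i(k)}$ is $\sum_Lp_Lf_L^\nu=f^\nu$.

Fix $\theta^0$ in the interior of $\Theta$. Under hypothesis $\nu$, take the parameter $\theta^0+\nu(\delta,0,\dots,0)$ and the noise $\e_k=x_{i(k)}-\nu\delta$. Both noises belong to $\cM(a)$ and have marginal density $f$. In both cases the target is at $S_{\theta^0}(t_k)+x_{i(k)}$.

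\emph{Their distance.} With $d=|f^0-f^1|$, so that $d+f_\wedge=\max(f^0,f^1)$,
$$
\int\Big(\sqrt{f^0_L}-\sqrt{f^1_L}\Big)^2\le\int\frac{w_L^2d^2}{w_Ld+f_\wedge}\le(w_L+w_L^2)\int\frac{d^2}{\max(f^0,f^1)}\le C(w_L+w_L^2)\delta^2 .
$$
The lengths have the same law under both hypotheses. Given the lengths, the positions depend only on the marks of the sites that cover some time in $\{1,\dots,n\}$. The expected number of such sites of length $L$ is $(n+L-1)\pi_L\le4np_L/L$. Squared Hellinger distance is subadditive over products, so between the two laws of the positions it is at most
$$
Cn\delta^2\sum_L\frac{p_L(w_L+w_L^2)}{L}=\frac{2Cn\delta^2}{\bar L}\le C'c_1^2 .
$$
Taking $c_1$ small completes the proof of Theorem \ref{t:marg}.\qed

\medskip
The same construction shows that joint isotropy does not help least squares.

\begin{prop}\label{p:lse}
Under Assumption \ref{a:lin}, $\sup_{\theta\in\Theta,\,\cJ(a)}\PP(\|\bar\theta_n-\theta\|\ge c\rho_n)\ge c$.
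\end{prop}

\begin{proof}
Take $\theta=\theta^0$ and $\e_k=x_{i(k)}$, with marks of density $f$ independent of the lengths. This law is in $\cJ(a)$. The derivative of $\beta_\theta(t_k)$ with respect to $\Im\theta_1$ is $v_k=\Re(1/z_\theta(t_k))\ge c$. Let $Z=\sum_kv_k\eta_k$. Unless $\bar\theta_n$ is on the boundary of $\Theta$, in which case $\|\bar\theta_n-\theta\|\ge c$, the corresponding normal equation gives
$$|Z|\le C\|\bar\theta_n-\theta\|\Big(n+\sum_k|V_k|\Big).$$
Given the lengths, the contributions of the different sites to $\sum_kv_k\xi_k$ are independent, centered, and bounded by $CL_i$. A free site $i\in[1,n-q]$ contributes $L_i\{v_i\xi_i+O(q/n)\}$, whose conditional variance is at least $cL_i^2$. Hence $\E Z^2\ge cnA$, while
$$
\E Z^4\le Cn^2+C\,\E\Big(\sum_{i=1-q}^nL_i^2\Big)^2\le C\{(nA)^2+nq^2A\}\le C'(nA)^2 .
$$
By the Paley--Zygmund inequality, $|Z|\ge c\sqrt{nA}$ with probability at least $c$. Finally, $\sum_k|V_k|\le Cn$ with probability tending to one.
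\end{proof}

\section{Estimation with jointly symmetric errors}\label{s:sym}

Rare long stretches of dependent noise inflate the variance of an average. Clipping them restores the variance, but in general it creates a bias. Under joint symmetry there is no such bias, so we may clip at every scale. The cost will be measured by
$$
\Lambda_n^+=\sum_{k=1}^n\frac{a_k\log^2(1/a_k)}{k}=o(\log n),
$$
where terms with $a_k=0$ are zero.

\subsection{A recursive statistic}

For $h>0$, let $H_h(x_1,x_2,x_3)$ be the point nearest to the mean of the $x_i$ among those within $h/2$ of their median. Equivalently, it is the middle one of the three numbers mean, $\mathrm{median}-h/2$ and $\mathrm{median}+h/2$. Since $3|\mathrm{mean}-\mathrm{median}|\le\max x_i-\min x_i$,
\begin{equation}\label{mean}
|x_1|+|x_2|+|x_3|\le3h/2\quad\Longrightarrow\quad H_h(x_1,x_2,x_3)=(x_1+x_2+x_3)/3 .
\end{equation}

Fix the numerical constants $M=24\binom{102}{2}$ and $K=32M+4$, and choose $\lambda\in(0,1)$ with $e^{\sqrt\lambda}+M^{0.96}\lambda^{0.04}\le2$. Define gaps, block lengths and mixing bounds by
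$$
g_j=\lceil3^j/(j+1)^2\rceil,\qquad \ell_0=1,\quad\ell_{j+1}=3\ell_j+2g_j,\qquad \kappa_0=\tfrac12,\quad\kappa_{j+1}=\max(\kappa_j/2,\,a_{g_{j+1}}).
$$
Then $\ell_j\asymp3^j$, $\kappa_j\ge a_{g_j}$, and $\kappa_j$ decreases to $0$. Define thresholds and scales by
$$
b_j=\lambda^{-1}\log(1/\kappa_j),\qquad s_{j+1}^2=\tfrac13s_j^2(1+K\kappa_jb_j^2),\qquad h_j=b_js_j .
$$
To start this recursion, choose $j_0$ such that $K\kappa_jb_j^2\le1$ for all $j\ge j_0$. Given a bound $\tau^2$ on the error variances, put $s_0^2=\tau^23^{j_0}\ell_{j_0}/\kappa_{j_0}$.

Let $T_0(x)=x$. A vector of length $\ell_{j+1}$ consists of three sub-blocks of length $\ell_j$ separated by two gaps of length $g_j$. Write $T_j^1,T_j^2,T_j^3$ for the values of $T_j$ on the sub-blocks, and set
$$
T_{j+1}=H_{h_j}(T_j^1,T_j^2,T_j^3).
$$
Each $T_j$ is odd, is nondecreasing in every coordinate, and commutes with the addition of a constant. It is therefore $1$-Lipschitz for the supremum norm.

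Call a random vector $\eta$ \emph{admissible} if it has the same law as $-\eta$, if $\E\eta_k^2\le\tau^2$ for all $k$, and if its mixing coefficients are at most $a_k$. Stationarity is not required.

\begin{prop}\label{p:rec}
For every admissible $\eta$ of length $\ell_j$, the variable $y=\min(|T_j(\eta)|/s_j,\,b_j)$ satisfies
\begin{equation}\label{ind}
\E y^2\le1,\qquad \E e^{\lambda y}\le M .
\end{equation}
For every admissible $\eta$ of length $\ell_{j+1}$,
\begin{equation}\label{rare}
\PP\big(|T_j^1|+|T_j^2|+|T_j^3|>1.1\,h_j\big)\le4M\kappa_j .
\end{equation}
Moreover, whenever $\ell_j\le n$,
\begin{equation}\label{scale}
c\,\ell_j^{-1/2}\le s_j\le C\ell_j^{-1/2}\exp(C\Lambda_n^+).
\end{equation}
\end{prop}

\begin{proof}
Let $j\le j_0$. As $|T_j|\le\max_k|\eta_k|$, we have $\E y^2\le\ell_j\tau^2/s_j^2\le\kappa_j$. Then $\E e^{\lambda y}\le e+\kappa_j^{-1}\PP(y>1)\le e+1$. So \eqref{ind} holds up to level $j_0$.

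Now suppose that \eqref{ind} holds at some level $j\ge0$, and take an admissible vector of length $\ell_{j+1}$. Its sub-blocks are admissible. Write $b=b_j$, $\kappa=\kappa_j$, and
$$
Z_i=T_j^i/s_j,\quad y_i=\min(|Z_i|,b),\quad \Sigma=y_1+y_2+y_3,\quad W=\sqrt3\,|H_b(Z_1,Z_2,Z_3)|,\quad X=\min(b,\,0.93\,\Sigma).
$$

\emph{Step 1: $\min(W,b)\le X$.} Suppose first that all $|Z_i|\le b$. The mean and the median of the $Z_i$ are then at most $\Sigma/2$ in modulus, and $H_b$ lies between them. So $W\le\sqrt3\,\Sigma/2\le0.93\,\Sigma$.

Otherwise $\Sigma\ge b+y'$, where $y'$ is the second largest $y_i$. If $y'\ge b/13$, then $0.93\,\Sigma\ge b$. If $y'<b/13$, the median is at most $y'$ in modulus, and $W\le\sqrt3(y'+b/2)\le0.93(b+y')$.

\emph{Step 2: $\E e^{\lambda X}\le M/2$.} If $X>0$, the three integers $\lfloor96y_i/X\rfloor$ have sum greater than $96/0.93-3>100$. Lower them to nonnegative integers $n_i$ with sum $100$. Then
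$$X=\sum_in_iX/100\le\sum_i\min(0.96\,y_i,\ n_ib/100).$$
Consequently, in all cases,
$$
e^{\lambda X}\le\sum_{n_1+n_2+n_3=100}\ \prod_{i=1}^3\exp\{\lambda\min(0.96\,y_i,\ n_ib/100)\}.
$$
The sum has $\binom{102}2$ terms. In each of them, the supremum norms of the three factors have product at most $e^{\lambda b}=1/\kappa$. Two applications of \eqref{cov} bound the expectation of the term by $\prod_i\E e^{0.96\lambda y_i}+4$. By H\"older's inequality and \eqref{ind},
$$
\E e^{0.96\lambda y_i}\le e^{\sqrt\lambda}+M^{0.96}\,\PP(y_i>\lambda^{-1/2})^{0.04}\le e^{\sqrt\lambda}+M^{0.96}\lambda^{0.04}\le2 .
$$
Thus $\E e^{\lambda X}\le12\binom{102}2=M/2$.

\emph{Step 3: the exceptional event.} Let $F=\{\max_i|Z_i|>b\}\cup\{\Sigma>1.1\,b\}$. Since $\Sigma>1.1\,b$ forces $X=b$, Markov's inequality gives $\PP(F)\le3M\kappa+M\kappa/2\le4M\kappa$. This proves \eqref{rare} at level $j$.

\emph{Step 4: the induction.} Let $j\ge j_0$ and $x=\kappa b^2$. The variable at level $j+1$ is
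$$y^+=\min\big(W/\sqrt{1+Kx},\ b_{j+1}\big),\qquad\text{where }b\le b_{j+1}\le b+\lambda^{-1}\log2\le2b .$$
By Step 1, $y^+\le X+\lambda^{-1}\log2$. So $\E e^{\lambda y^+}\le M$ by Step 2.

Let $\bar Z_i$ be the projection of $Z_i$ on $[-b,b]$. It is centered, because $\eta$ is symmetric and $T_j$ is odd. By \eqref{cov} and \eqref{ind}, $\E(\sum_i\bar Z_i)^2/3\le1+4x$. Outside $F$, \eqref{mean} gives $W^2=(\sum_i\bar Z_i)^2/3$. As $Kx\le1$,
$$
\E(y^+)^2\le\frac{1+4x}{1+Kx}+4b^2\,\PP(F)\le1-\frac{(K-4)x}2+16Mx=1 .
$$
Hence \eqref{ind} and \eqref{rare} hold at all levels.

\emph{Step 5: the scales.} We have $s_0^2\le3^js_j^2\le s_0^2\exp(C\sum_{i<j}\phi(\kappa_i))$, where $\phi(x)=x(2+\log(1/x))^2$. The function $\phi$ is increasing on $[0,1]$ and satisfies $\phi(2^{-l}x)\le2^{-l}(1+l)^2\phi(x)$. Each $\kappa_i$ equals $2^{-i-1}$ or $2^{l-i}a_{g_l}$ for some $l\le i$. So
$$\sum_{i<j}\phi(\kappa_i)\le C+C\sum_{l<j}\phi(a_{g_l}).$$
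For large $l$ we have $g_l\ge2g_{l-1}$, whence $\phi(a_{g_l})\le2\sum_{g_{l-1}<k\le g_l}\phi(a_k)/k$. Since $\phi(x)\le Cx\log^2(1/x)$ for $x\le1/2$, \eqref{scale} follows.
\end{proof}

\subsection{The regression estimator}

In this subsection $Y_k=\beta_\theta(t_k)+\eta_k$ is any regression in which $\Theta$ is compact, $\beta$ is jointly continuous, and Assumption \ref{a:obs} holds. Let $\chi_j$ be the projection on $[-2h_j,2h_j]$.

Choose a level $J=J_n\to\infty$ such that each window contains at least $\ell_J$ observation times. Fill each window $I$ with as many consecutive blocks $B$ of length $\ell_J$ as possible, say $N_I$ of them. Define
$$
U_I(\theta')=\frac1{N_I}\sum_{B}\chi_J\Big(T_J\big((Y_k-\beta_{\theta'}(t_k))_{k\in B}\big)\Big),\qquad
\hat\theta_n\in\arg\min_{\theta'\in\Theta}\ \max_I|U_I(\theta')| .
$$
We write $\eta_B=(\eta_k)_{k\in B}$.

\begin{lemma}\label{l:est}
Suppose that $\E\chi_J(T_J(\eta_B))^2\le Cs_J^2$ for every block $B$. Then, with probability tending uniformly to one, $c_0\|\hat\theta_n-\theta\|\le4\max_I|U_I(\theta)|$. In particular $\|\hat\theta_n-\theta\|=O_\PP(s_J)$.
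\end{lemma}

\begin{proof}
We have $\E|U_I(\theta)|\le Cs_J=o(h_J)$ and $\PP(|T_J(\eta_B)|>h_J)\le C/b_J^2\to0$. So with probability tending to one, $4\max_I|U_I(\theta)|<h_J$ and at least half of the blocks of each window satisfy $|T_J(\eta_B)|\le h_J$.

Let $I$ be the window given by Assumption \ref{a:obs} for $\theta$ and $\hat\theta_n$. On $I$, the difference $\beta_\theta-\beta_{\hat\theta_n}$ has constant sign. Replacing $\theta$ by $\hat\theta_n$ therefore moves all the statistics $T_J$ of this window in the same direction, each by at least $c_0\|\hat\theta_n-\theta\|$. Hence
$$
\tfrac12\min\big(c_0\|\hat\theta_n-\theta\|,\,h_J\big)\le|U_I(\hat\theta_n)-U_I(\theta)|\le2\max_{I'}|U_{I'}(\theta)|<\tfrac12h_J . \qedhere
$$
\end{proof}

\begin{thm}\label{t:sym}
In the setting of this subsection, suppose that the vector of errors on each window is admissible, and take $J$ as large as possible. Then
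$$\|\hat\theta_n-\theta\|=O_\PP\big(n^{-1/2}\exp(C\Lambda_n^+)\big).$$
This rate is always $n^{-1/2+o(1)}$. It is $n^{-1/2}$ as soon as $\sum_ka_k\log^2(1/a_k)/k<\infty$.
\end{thm}

\begin{proof}
By \eqref{ind}, $\E\chi_J(T_J(\eta_B))^2\le4s_J^2$. Apply Lemma \ref{l:est} and \eqref{scale}, with $\ell_J\asymp n$.
\end{proof}

\subsection{Application to BOT}

We return to \eqref{reg}, with $\tau^2=\sigma^2+\pi^2/4$. A single reflection reverses several bearing errors at once when they share a line of sight. This leads to

\begin{assumption}\label{a:fix}
For each $\theta\in\Theta$, the function $\beta_\theta$ is constant on each window.
\end{assumption}

For example, let the target be at rest ($m=1$), and let the observer halt at two points whose connecting line misses $\Theta$. Then Assumptions \ref{a:obs} and \ref{a:fix} hold with the two halts as windows.

\begin{thm}\label{t:bot}
Let Assumptions \ref{a:lin} and \ref{a:obs} hold. In each case below, a suitable choice of $J$ gives the stated bound uniformly over $\cJ(a)$.
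\begin{enumerate}
\item[(i)] Under Assumption \ref{a:fix}, $\|\hat\theta_n-\theta\|=O_\PP(n^{-1/2}\exp(C\Lambda_n^+))$.
\item[(ii)] Without Assumption \ref{a:fix}, $\|\hat\theta_n-\theta\|=O_\PP(n^{-1/3+o(1)})$.
\item[(iii)] Without Assumption \ref{a:fix}, if $a_k=O(k^{-\gamma})$ with $0<\gamma<1/2$, then
$$
\|\hat\theta_n-\theta\|=O_\PP\big(n^{-1/2}+n^{-\nu(\gamma)}\log n\big),\qquad \nu(\gamma)=\frac{1+3\gamma-2\gamma^2}{3+\gamma-2\gamma^2}.
$$
In particular the rate is $n^{-1/2}$ whenever $a_k=O(k^{-\gamma})$ for some $\gamma>(5-\sqrt{17})/4$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Reflect all the $\e_k$ in the line of sight of a given window, and change the signs of all the $V_k$. This preserves their joint law and reverses the errors on that window. So Theorem \ref{t:sym} applies.

(ii) Suppose that $\ell:=\ell_J$ satisfies $\ell^{3/2}=o(n)$. For a block $B$ of length $\ell_j$, $j\le J$, starting at time $t_B$, freeze the line of sight by setting
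$$
\tilde\eta_k=\arg\Big(1+\frac{\e_k}{|z_\theta(t_k)|\exp(\mathrm i\beta_\theta(t_B))}\Big)+V_k,\qquad k\in B .
$$
As in (i), $\tilde\eta_B$ is admissible. The function $\beta_\theta$ is Lipschitz, and $|\e_k/z_\theta(t_k)|$ is bounded away from $1$. With \eqref{scale}, this gives, uniformly in $j\le J$,
\begin{equation}\label{freeze}
\max_{k\in B}|\eta_k-\tilde\eta_k|\le C\ell_j/n=o(s_j).
\end{equation}
Since $\chi_J\circ T_J$ is $1$-Lipschitz, the hypothesis of Lemma \ref{l:est} holds. Taking $\ell\asymp n^{2/3}/\log n$ and using \eqref{scale} proves (ii).

(iii) We keep the condition $\ell^{3/2}=o(n)$, and bound the bias and the fluctuations of $U_I(\theta)$ separately. On a block $B$ of length $\ell_{j+1}\le\ell$, consider
$$
R_j=\chi_{j+1}(T_{j+1})-\tfrac13\sum_{i=1}^3\chi_j(T_j^i).
$$
This function is odd and $2$-Lipschitz. By \eqref{mean} and $h_{j+1}\ge h_j/\sqrt3$, it vanishes when $\sum_i|T_j^i|\le1.5\,h_j$. In view of \eqref{freeze}, both $R_j(\eta_B)$ and $R_j(\tilde\eta_B)$ therefore vanish unless the event in \eqref{rare} occurs for $\tilde\eta_B$. As $\E R_j(\tilde\eta_B)=0$, we get
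$$|\E R_j(\eta_B)|\le C\kappa_j\ell_j/n .$$
By telescoping, $\chi_J(T_J)$ is an average of variables $\chi_0(\eta_k)$ plus, for each $j<J$, an average of variables $R_j$. Each $\chi_0(\eta_k)$ is centered. Also $\kappa_j\le C(j+1)3^{-\gamma j}$, because $3^\gamma<2$. Thus
$$
|\E U_I(\theta)|\le\frac Cn\sum_{j<J}\kappa_j\ell_j\le\frac{C\ell^{1-\gamma}\log n}{n}.
$$

Here $\Lambda_n^+$ is bounded and $\kappa_J\ge2^{-J-1}$, so $s_J\le C\ell^{-1/2}$ and $h_J\le C\ell^{-1/2}\log n$. Apply Lemma \ref{l:sum} to the $N_I\asymp n/\ell$ centered terms of $U_I(\theta)$, with $h=4h_J$, $v=Cs_J^2$, $\alpha'_k=a_{(k-1)\ell}$, and $q'=\lceil q/\ell\rceil+1$ in place of $q$. We have $\alpha'_{q'}\le a_q$ and $\ell\sum_{2\le k<q'}\alpha'_k\le A_q$. Optimizing over $q$ gives
$$
\E|U_I(\theta)-\E U_I(\theta)|\le C\big(s_J\sqrt{\ell/n}+h_J\rho_n\big)\le C\big(n^{-1/2}+\ell^{-1/2}n^{-\gamma/(1+\gamma)}\log n\big).
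$$
Take $\ell\asymp n^{2/(3+\gamma-2\gamma^2)}$, which is $o(n^{2/3})$. Both $\ell^{1-\gamma}/n$ and $\ell^{-1/2}n^{-\gamma/(1+\gamma)}$ are then of order $n^{-\nu(\gamma)}$, and Lemma \ref{l:est} gives the bound. Finally, $\nu(\gamma)>1/2$ if and only if $2\gamma^2-5\gamma+1<0$, and an exponent $\gamma\ge1/2$ may be replaced by $1/4$.
\end{proof}

\section{A lower bound under joint isotropy}\label{s:low}

We now show that a logarithmic mixing condition cannot be avoided, whatever the motion of the observer. Let $\Lambda_n=\sum_{k=1}^na_k/k$.

\begin{thm}\label{t:low}
Suppose that Assumption \ref{a:lin} holds and that $A_k\le Cka_k$ for all $k\ge1$. Then
$$\cR_n(\cJ(a))\ge c\,n^{-1/2}\exp(c\Lambda_n).$$
\end{thm}

\begin{proof}
For a small constant $c_2\le1/8$, let
$$
F(\zeta)=c_2\sum_{k=1}^n\frac{a_k}k\zeta^k,\qquad \Phi(\zeta)=e^{F(\zeta)}=\sum_{j\ge0}\varphi_j\zeta^j,\qquad G_k=\sum_{j\ge0}\varphi_jW_{k-j},
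$$
where the $W_k$ are i.i.d.\ standard Gaussian vectors in the plane. The sequence $(G_k)$ is stationary and jointly isotropic. Its two coordinates are independent, each with spectral density $|\Phi|^2$ for the uniform probability on the unit circle. Integrals below are taken for this probability. The $\varphi_j$ are nonnegative and bounded by the Taylor coefficients of $(1-\zeta)^{-1/8}$, which are square summable. So $\E|G_k|^2\le C$.

\emph{Mixing.} We use the classical argument behind the Helson--Sarason theorem \cite{HS,IR}. For a Gaussian sequence, the maximal correlation between past and future equals the supremum over linear combinations \cite{KR}, and it bounds $\alpha_k$. By independence of the coordinates it is enough to treat one of them.

The covariance of two linear combinations $k$ steps apart has the form
$$\int\zeta^kP_1P_2|\Phi|^2=\int\zeta^k(P_1\Phi)(P_2\Phi)\,\overline\Phi/\Phi,$$
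where $P_1,P_2$ are polynomials and the variances are $\int|P_1\Phi|^2$ and $\int|P_2\Phi|^2$. Subtracting from $\overline\Phi/\Phi=\exp(-2\mathrm i\Im F)$ a trigonometric polynomial of degree less than $k$ leaves the integral unchanged. By Jackson's theorem \cite{Zyg}, the best uniform approximation of a continuous function by such polynomials has error at most $C$ times its modulus of continuity at $1/k$.

Now $\Im F(e^{\mathrm ix})=c_2\sum_{l\le n}a_l\sin(lx)/l$. The terms with $l<k$ have a total derivative of at most $c_2A_k$. The other terms sum to at most $Cc_2a_k$ in modulus, by Abel summation and the uniform boundedness of the partial sums of $\sum_l\sin(lx)/l$. Therefore
$$\alpha_k\le Cc_2(A_k/k+a_k)\le a_k$$
for $c_2$ small enough, independently of $n$.

\emph{Information.} Let $\Gamma$ be the covariance matrix of one coordinate of $(G_1,\dots,G_n)$, and let $B_n=\exp(2c_2\Lambda_n)\le Cn^{1/8}$. For $|x|\le\pi$,
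$$
\sum_{k\le n}\frac{a_k(1-\cos kx)}k\le\sum_{k\le n}\frac{\min(1,k|x|)}k\le2+\log(1+n|x|),
$$
so $|\Phi(e^{\mathrm ix})|^{-2}\le CB_n^{-1}(1+n|x|)^{1/4}$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{info}
{\bf1}^T\Gamma^{-1}{\bf1}=\sup_{v\ne0}\frac{(v^T{\bf1})^2}{v^T\Gamma v}\le\int\Big|\sum_{k=1}^n\zeta^k\Big|^2|\Phi|^{-2}\le\frac{Cn^2}{B_n}\int_{-\pi}^{\pi}\frac{dx}{(1+n|x|)^{7/4}}\le\frac{C'n}{B_n}.
\end{equation}

\emph{The two hypotheses.} Let $\Pi$ be the projection on the disc of radius $r$. Put $\mu=B_n^{-1/4}$ and $\delta=c_1n^{-1/2}B_n^{1/4}$, which tends to $0$. The noise $\e_k=\Pi(\mu G_k)$ belongs to $\cJ(a)$. Let $\PP_0$, $\PP_*$ and $\PP_1$ be the laws of the bearings when the position of the target minus $S_{\theta^0}(t_k)$ is respectively
$$
\Pi(\mu G_k),\qquad\Pi(\mu G_k+\delta),\qquad\delta+\Pi(\mu G_k).
$$
The laws $\PP_0$ and $\PP_1$ belong to the model, with parameters $\delta$ apart.

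By \eqref{info} and data processing, the Kullback--Leibler divergence between $\PP_0$ and $\PP_*$ is at most $Cn\delta^2/(\mu^2B_n)=Cc_1^2$.

The last two positions differ by at most $2\delta$, and they coincide unless $|\mu G_k|>r/2$. This event has probability at most $C\mu^2$. Given $(G_k)$, the observations are independent Gaussian variables of variance $\sigma^2$, and $\Psi$ is Lipschitz in the position. So the divergence between $\PP_*$ and $\PP_1$ is at most $Cn\delta^2\mu^2=Cc_1^2$.

For small $c_1$, Pinsker's inequality shows that $\PP_0$ and $\PP_1$ are at total variation distance less than $1/2$.
\end{proof}

Theorems \ref{t:marg}, \ref{t:bot}(i) and \ref{t:low} together locate the threshold in the logarithmic scale.

\begin{cor}\label{c:log}
Let Assumptions \ref{a:lin}, \ref{a:obs} and \ref{a:fix} hold, and let $a_k\asymp(\log(k+2))^{-\gamma}$ with $\gamma>0$. Then $\cR_n(\cM(a))\asymp(\log n)^{-\gamma}$, whereas
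$$
\cR_n(\cJ(a))=O(n^{-1/2})\quad\text{if and only if}\quad\gamma>1 .
$$
For $\gamma<1$, $\cR_n(\cJ(a))=n^{-1/2}\exp\{(\log n)^{1-\gamma+o(1)}\}$.
\end{cor}

\begin{proof}
Here $A_k\asymp ka_k$ and $\rho_n\asymp(\log n)^{-\gamma}$. If $\gamma>1$, then $\Lambda_n^+$ is bounded. If $\gamma\le1$, then $\Lambda_n\to\infty$. If $\gamma<1$, both $\Lambda_n$ and $\Lambda_n^+$ are $(\log n)^{1-\gamma+o(1)}$.
\end{proof}

\section{Further considerations}\label{s:further}

Assumption \ref{a:fix} serves only to make the errors jointly symmetric. It can be dropped for bearings linearized about a continuous, nonvanishing nominal relative path $z_0$, that is, for $\Psi(x,t)=\Im\{(x-O(t))/z_0(t)\}$. In that model $(\e,V)\mapsto(-\e,-V)$ reverses all the errors. So Theorem \ref{t:sym} applies as soon as $\beta_\theta(t)=\Psi(S_\theta(t),t)$ satisfies Assumption \ref{a:obs}. The only property of $\Psi$ used in the proof of Theorem \ref{t:low} is that it is Lipschitz in $x$. The statements of Corollary \ref{c:log} about $\cJ(a)$ thus hold for linearized bearings with a moving target and a moving observer.

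Two gaps remain. First, under Assumption \ref{a:fix}, our sufficient condition for the rate $n^{-1/2}$ is $\sum_ka_k\log^2(1/a_k)/k<\infty$, while the necessary one, for $a$ as in Theorem \ref{t:low}, is $\sum_ka_k/k<\infty$. Second, for exact bearings along a turning line of sight, the threshold lies between the mixing rates $1/\log k$ and $k^{-0.22}$. We do not know whether the bias met in the proof of Theorem \ref{t:bot}(iii) affects every estimator.

Finally, $\hat\theta_n$ requires a known bound $a$ on the mixing coefficients, and its numerical constants were chosen to shorten the proof. We make no claim about its behavior at moderate sample sizes.

\begin{thebibliography}{99}

\bibitem{DMR} Doukhan, P., Massart, P. \& Rio, E. (1994). The functional central limit theorem for strongly mixing processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 30}, 63--82.

\bibitem{GL} Gassiat, E. \& Landelle, B. (2008). Semiparametric regression estimation using noisy nonlinear non invertible functions of the observations. arXiv:0812.3055.

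\bibitem{HS} Helson, H. \& Sarason, D. (1967). Past and future. {\em Math. Scand.} {\bf 21}, 5--16.

\bibitem{Huber} Huber, P.J. (1964). Robust estimation of a location parameter. {\em Ann. Math. Statist.} {\bf 35}, 73--101.

\bibitem{Ib62} Ibragimov, I.A. (1962). Some limit theorems for stationary processes. {\em Theory Probab. Appl.} {\bf 7}, 349--382.

\bibitem{Ib75} Ibragimov, I.A. (1975). A note on the central limit theorem for dependent random variables. {\em Theory Probab. Appl.} {\bf 20}, 135--141.

\bibitem{IR} Ibragimov, I.A. \& Rozanov, Yu.A. (1978). {\em Gaussian Random Processes}. Springer.

\bibitem{KR} Kolmogorov, A.N. \& Rozanov, Yu.A. (1960). On strong mixing conditions for stationary Gaussian processes. {\em Theory Probab. Appl.} {\bf 5}, 204--208.

\bibitem{LT} Lovas, A. \& Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

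\bibitem{NST} Novikov, G., Steurer, D. \& Tiegel, S. (2023). Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844.

\bibitem{Rio} Rio, E. (2000). {\em Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer.

\bibitem{RB} Rousseeuw, P.J. \& Bassett, G.W. (1990). The remedian: a robust averaging method for large data sets. {\em J. Amer. Statist. Assoc.} {\bf 85}, 97--104.

\bibitem{Zyg} Zygmund, A. (1959). {\em Trigonometric Series}, 2nd ed., Vol.~I, Chapter III. Cambridge University Press.

\end{thebibliography}
\end{document}
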